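# Stable Fair Representation: Repairing Nearby Clusterings to Nearby Fair Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closest fair clustering, introduced by Chakraborty et al. [COLT'25], repairs a clustering so that every cluster represents the protected groups proportionally, while changing few pairs of points. We ask whether this repair can be *stable*: can the distance between two repaired clusterings be at most a constant times the distance between the originals? Existing algorithms can turn a change of two pairs into a change of $n$ pairs, and lower bounds for memoryless assignment suggest that some growth with $n$ is unavoidable.

We show that stable repairs exist for every group ratio. For two equal groups, we give a deterministic linear-time algorithm that is exactly optimal and $16$-Lipschitz. No other ratio of two groups allows both optimality and stability. For ratio $p:1$, the best deterministic Lipschitz constant is $\Theta(p)$. For any number of groups in any ratio, we give a randomized repair whose Lipschitz constant, under shared randomness, depends only on the ratio. It is also a $6$-approximation in expectation, improving the published factors $17$, $33$ and $O(k^{3.81})$.

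## 1 Introduction

When a clustering of people feeds into decisions about them, we may require each cluster to reflect the population. Chierichetti et al. [2017] formalized this by coloring the points according to their protected groups. In the exact version of their model, a clustering is *fair* if every cluster has the same color ratio as the whole data set.

Chakraborty et al. [2025] proposed enforcing fairness by postprocessing. Their *closest fair clustering* problem asks for a fair clustering that disagrees with a given clustering on the fewest pairs of points. They gave an exact algorithm for ratio $1:1$, a $17$-approximation for $p:1$ and a $33$-approximation for $p:q$. Later work obtained an $O(k^{3.81})$-approximation for $k$ colors [Chakraborty et al., 2026a] and used such algorithms for fair consensus in streams [Chakraborty et al., 2026b].

A postprocessing step is rarely run only once, because the upstream clustering gets corrected or recomputed. If the upstream change is small, few people should find their published cluster altered. This leads to our question.

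> *Can clusterings be made fair in such a way that nearby inputs always have nearby outputs?*

Optimality does not ensure this. Take red points $r_1,\dots,r_N$ and blue points $b_1,\dots,b_N$. Let one input consist of $\{r_N,b_N\}$ and singletons, and another of $\{r_1,b_N\}$ and singletons. The inputs are at distance $2$. With ties broken by index, the exact algorithm of Chakraborty et al. [2025] matches the singletons in order. It forms the pairs $\{r_i,b_i\}$ in one case and $\{r_{i+1},b_i\}$ in the other, so the two outputs have no pair in common.

Better tie-breaking does not solve the problem. Regrouping a changing set of leftover points is an instance of *memoryless worker–task assignment*, where no deterministic rule has constant switching cost [Berger et al., 2022]. The answer to our question is nevertheless yes. The clusters that are already fair contain the information needed to regroup the other points stably.

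### 1.1 Our Contribution

A *repair* maps each clustering to a fair one and leaves fair clusterings unchanged. It is *$L$-stable* if it expands distances by a factor of at most $L$. It is *$\alpha$-close* if it is an $\alpha$-approximation for closest fair clustering. A randomized repair uses one seed for all inputs, and both guarantees then hold in expectation. Throughout, there are $n$ points, the color ratio in lowest terms is $p_1:\dots:p_k$, and $P=\sum_j p_j$.

**Stable Fair Repair.** For two equal groups, stability costs nothing in quality.

**Theorem 1.** *For ratio $1:1$, there is a deterministic $O(n)$-time repair that is $16$-stable and always outputs a closest fair clustering.*

The same algorithm handles integral ratios such as $p:1$, and equal proportions of any number of colors.

**Theorem 2.** *If some $p_j$ equals $1$, there is a deterministic $O(n)$-time repair that is $14P$-stable.*

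Fractional ratios such as $3:2$ need a further idea, and so does an approximation factor independent of $P$. Our main theorem provides both.

**Theorem 3.** *For any number of colors in any ratio, there is a randomized polynomial-time repair that is $6$-close and $O(P^5\log^3P)$-stable.*

None of these constants depends on $n$ or on the cluster sizes. We know of no earlier stability guarantee for this problem. The factor $6$ also improves on $17$, $33$ and $O(k^{3.81})$, although those algorithms are deterministic and run in near-linear time.

**Limits of Stability.** Call a repair *local* if it keeps every fair input cluster and regroups the remaining points as a function of the unfair input clusters alone. The $1:1$ algorithm of Chakraborty et al. [2025] is local when ties are broken by the order of the points.

**Theorem 4.** *Let $N=n/P\ge2$, and consider an $L$-stable repair.*

1. *Suppose there are two colors, the ratio is not $1:1$, and $N$ is odd. If the repair is $1$-close, then $L\ge N$, even if it is randomized.*
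2. *If the repair is deterministic, then $L\ge(1-1/N)P$.*
3. *For ratio $1:1$, the least $L$ attainable by a deterministic local repair tends to infinity with $n$.*

Thus Theorem 1 extends to no other ratio of two colors, Theorem 2 is tight up to a constant factor, and neither could be proved with a local rule.

**Stable Fair Consensus.** In $\ell$-mean fair consensus, we are given clusterings $\mathcal D_1,\dots,\mathcal D_m$ and seek a fair $\mathcal F$ minimizing $(\sum_i\operatorname{dist}(\mathcal D_i,\mathcal F)^\ell)^{1/\ell}$.

**Corollary 5.** *For any ratio, one randomized algorithm has expected approximation factor $8$ for all $\ell\ge1$ simultaneously. If each $\mathcal D_i$ is replaced by $\mathcal D_i'$, its output moves by at most $\frac Lm\sum_i\operatorname{dist}(\mathcal D_i,\mathcal D_i')$ in expectation, where $L=O(P^5\log^3P)$. For ratio $1:1$, the factor is $3$ and $L=16$.*

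| Ratio | Earlier factor (no stability guarantee) | Our factor | Our stability |
|---|---|---|---|
| $1:1$ | optimal | optimal | $16$, deterministic |
| $p:1$ | $17$ | $O(p)$ | $\Theta(p)$, deterministic |
| $p:1$ and $p:q$ | $17$ and $33$ | $6$ | $\operatorname{poly}(P)$, randomized |
| $k$ colors | $O(k^{3.81})$ | $6$ | $\operatorname{poly}(P)$, randomized |

**Relation to Other Work.** Our notion of stability adapts Lipschitz continuity under shared randomness [Kumabe and Yoshida, 2023] to the pair-counting distance. From Berger et al. [2022] we borrow the random-permutation assignment with its analysis, and the Ramsey argument behind Theorem 4(3). Canceling a set from a bijection by following arrows is classical; see Doyle and Conway [1994, Section 7]. Our use of coprimality was suggested by a fact from choice-free cardinal arithmetic that they mention: if $3\times A\cong2\times B$, then $A\cong2\times C$ and $B\cong3\times C$ for some $C$. Keeping a largest fair subset of each cluster is the first step of the $1:1$ algorithm of Chakraborty et al. [2025].

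## 2 Preliminaries

**Notation.** The point set $V$ is partitioned into $k\ge2$ nonempty color classes $V_j$ with $|V_j|=Np_j$ and $\gcd(p_1,\dots,p_k)=1$. We fix a total order on $V$, to which words like "first" refer. The *profile* of $S\subseteq V$ is the vector $(|S\cap V_j|)_j$. The set $S$ is *fair* if its profile is an integer multiple of $\mathbf p=(p_j)_j$, and a *fairlet* if its profile is $\mathbf p$. We regard functions and digraphs as sets of ordered pairs, and write $\triangle$ for symmetric difference.

**Distance.** The metric $\operatorname{dist}(\mathcal D,\mathcal F)$ counts the unordered pairs that share a cluster in exactly one of the two clusterings. Writing $\mathcal D(v)$ for the cluster of $v$, we have

$$\operatorname{dist}(\mathcal D,\mathcal F)=\tfrac12\sum_D|D|^2+\tfrac12\sum_F|F|^2-\sum_{D,F}|D\cap F|^2=\tfrac12\sum_v|\mathcal D(v)\triangle\mathcal F(v)|.\tag{1}$$

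Let $\mathrm{OPT}(\mathcal D)$ be the least distance from $\mathcal D$ to a clustering whose clusters are all fair.

**Definition 6 (Stable repair).** Let $\Psi$ be a map from clusterings of $V$ to clusterings of $V$, possibly depending on a random seed drawn independently of the input. It is *$L$-stable* if, for all $\mathcal D,\mathcal D'$,

$$\mathbb E\operatorname{dist}(\Psi(\mathcal D),\Psi(\mathcal D'))\le L\operatorname{dist}(\mathcal D,\mathcal D'),$$

where both evaluations use the same seed. It is a *repair* if, for every seed, all outputs are fair and $\Psi(\mathcal F)=\mathcal F$ for every fair $\mathcal F$. A repair is *$\alpha$-close* if $\mathbb E\operatorname{dist}(\mathcal D,\Psi(\mathcal D))\le\alpha\,\mathrm{OPT}(\mathcal D)$ for all $\mathcal D$.

Taking $\mathcal D'$ to be a closest fair clustering shows that every $L$-stable repair is $(L+1)$-close.

## 3 Technical Overview

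**Integral Ratios.** We keep a largest fair subset of each cluster, its *core*, and must divide the remaining *pool* into fairlets. Suppose the ratio is $1:1$ and the cores are pairs. Superimpose these pairs on a fixed red–blue perfect matching. The union consists of cycles and of paths joining a red pool point to a blue one, and we pair the two ends of each path. The paths may be long, but adding or removing a core pair affects at most three of them.

The same idea works for every ratio, provided the fairlets inside the cores can be given distinct *labels* from $[N]$ in a stable way. If $p_1=1$, each fairlet is labeled by its unique point of color $1$.

**Fractional Ratios.** For ratio $3:2$, neither color supplies such a label. However, a fairlet has exactly one more blue point than red points, and $V$ has exactly $N$ more. So we can obtain labels by canceling red points against blue ones. This requires an injection from the red pool points into the blue pool points. A third of the targets stay free, and with that much slack a random greedy assignment makes $O(1)$ expected changes per update. Bézout's identity extends this to every ratio.

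**A Constant Approximation Factor.** If a cluster is one point short of being fair, cutting it to its core discards $P-1$ points. We therefore first *top up* the clusters. A large cluster must not react to changes in much smaller ones, so we process the clusters by decreasing scale and let large ones take points from smaller ones. We also leave a small random fraction of the vacancies unfilled. This provides slack, which limits the growth of a disturbance to a factor $O(\log P)$ per scale. The scales shrink faster than that, so the total change is a convergent geometric series. The first repair then cleans up the unfilled vacancies.

## 4 Conclusion

Exact fairness can be enforced by a repair that amplifies changes by a factor depending only on the group ratio. In particular, a fair clustering can be maintained under updates, as a function of the current input and the seed alone, with expected recourse proportional to each update. For the randomized repair, the updates must not depend on the seed.

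Two questions remain open. We do not know whether a deterministic repair for ratio $3:2$ can have stability independent of $n$; Remark 14 gives $O(\log^2n)$. We also do not know whether randomized stability must depend on $P$.

---

**Organization of Appendix.** Appendix A turns stable labels into a stable repair and proves Theorems 1 and 2. Appendix B constructs labels for arbitrary ratios, and Appendix C completes the proof of Theorem 3. Appendix D treats consensus, and Appendix E proves the lower bounds.

## A Stable Repair from Stable Labels

A *packing* is a set of pairwise disjoint fairlets. A *labeling scheme* assigns to each packing $K$ an injection $\varphi_K:K\to[N]$, possibly using a shared seed. It has *sensitivity* $\gamma$ if $\mathbb E|\varphi_K\triangle\varphi_{K'}|\le\gamma|K\triangle K'|$ for all packings $K,K'$.

**Theorem 7.** *Given a labeling scheme of sensitivity $\gamma$, the algorithm below is a $(2P+12\gamma(P-1))$-stable repair.*

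### A.1 Details of the Algorithm

A *seat* is a triple $(z,j,i)$ with label $z\in[N]$, color $j\in[k]$ and index $i\in[p_j]$. The *home* of the $((z-1)p_j+i)$-th point of $V_j$ is the seat $(z,j,i)$. This defines a bijection between points and seats.

**Algorithm CutAndComplete($\mathcal D$).**

1. For each $D\in\mathcal D$, let $t=\min_j\lfloor|D\cap V_j|/p_j\rfloor$. Let $\operatorname{core}(D)$ consist of the first $tp_j$ points of $D$ of each color $j$. The points outside all cores form the *pool*.
2. Split each core into fairlets by repeatedly removing its first $p_j$ points of each color $j$. Let $K$ be the resulting packing. The $i$-th point of color $j$ in $A\in K$ *occupies* the seat $(\varphi_K(A),j,i)$.
3. Form a digraph $\Gamma$ with an arc from each point to its home, and an arc from each occupied seat to its occupant. From each pool point, follow the arcs to the end of its path.
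4. Output the nonempty cores. For each unused label, also output the set of pool points whose paths end at seats with that label.

All in-degrees and out-degrees in $\Gamma$ are at most one. Its sources are the pool points, and its sinks are the seats with unused labels. Arcs preserve color, so the paths give a color-preserving bijection from sources to sinks. Each unused label therefore yields a fairlet. If $\mathcal D$ is fair, every cluster is its own core. Hence the algorithm is a repair.

**Runtime Analysis.** One scan of $V$ lists the points of each cluster in order, and the paths are disjoint. Apart from computing $\varphi_K$, the algorithm takes $O(n)$ time.

### A.2 Analysis of the Algorithm

To *detach* a point from a cluster of size $s\ge2$ is to make it a singleton. This changes exactly $s-1$ pairs. It suffices to analyze this one operation.

**Lemma 8.** *Suppose that $\mathbb E\operatorname{dist}(\Psi(\mathcal D),\Psi(\mathcal D'))\le\lambda\operatorname{dist}(\mathcal D,\mathcal D')$ whenever $\mathcal D'$ arises from $\mathcal D$ by one detachment. Then $\Psi$ is $2\lambda$-stable.*

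*Proof.* No pair changes twice in a sequence of detachments, so the hypothesis extends to such sequences.

Now let $\mathcal D,\mathcal D'$ be arbitrary, with coarsest common refinement $\mathcal M$. Then $\operatorname{dist}(\mathcal D,\mathcal D')=\operatorname{dist}(\mathcal D,\mathcal M)+\operatorname{dist}(\mathcal M,\mathcal D')$. Inside each $D\in\mathcal D$, keep a largest part $X_D$ of $\mathcal M$ and dissolve the other parts into singletons. The result $\mathcal M^\circ$ is reachable by detachments from both $\mathcal D$ and $\mathcal M$.

A dissolved part $X\subseteq D$ contains at most $|X||X_D|/2$ pairs, so $\operatorname{dist}(\mathcal M,\mathcal M^\circ)\le\frac12\operatorname{dist}(\mathcal D,\mathcal M)$. Therefore

$$\mathbb E\operatorname{dist}(\Psi(\mathcal D),\Psi(\mathcal M))\le\lambda\big(\operatorname{dist}(\mathcal D,\mathcal M^\circ)+\operatorname{dist}(\mathcal M,\mathcal M^\circ)\big)\le2\lambda\operatorname{dist}(\mathcal D,\mathcal M).$$

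Adding the same inequality for $\mathcal D'$ proves the lemma. ∎

Let $\Gamma$ be a finite digraph with all in-degrees and out-degrees at most one, where loops count as cycles. Let $\operatorname{ends}(\Gamma)$ be the set of pairs (first vertex, last vertex) of those components that are paths with at least one arc.

**Lemma 9.** *For any two such digraphs, $|\operatorname{ends}(\Gamma)\triangle\operatorname{ends}(\Gamma')|\le3|\Gamma\triangle\Gamma'|$.*

*Proof.* Deleting an arc either opens a cycle or splits a path. It thus removes at most one pair from $\operatorname{ends}$ and adds at most two. Delete arcs from each digraph until it equals $\Gamma\cap\Gamma'$. ∎

*Proof of Theorem 7.* Detach $v$ from a cluster $D$ of size $s$, and mark the second run with primes. The singleton $\{v\}$ has an empty core. Let the cores of $D$ and $D\setminus\{v\}$ contain $t$ and $t'$ fairlets. There are two cases.

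- If $t'=t$, the cores differ by at most one exchange of points, and $tP\le s-1$.
- If $t'=t-1$, the new core is the old one with $P$ points removed, and $tP\le s$.

In both cases, the set of pairs inside cores changes by at most $P(s-1)$, and

$$|K\triangle K'|\le t+t'\le2(s-1)/P.$$

Each element of $\varphi_K$ determines $P$ arcs of $\Gamma$, and the other arcs are fixed. Hence $\mathbb E|\Gamma\triangle\Gamma'|\le2\gamma(s-1)$. By Lemma 9, $\mathbb E|\operatorname{ends}(\Gamma)\triangle\operatorname{ends}(\Gamma')|\le6\gamma(s-1)$.

Suppose two points share a pool fairlet in one run but not in the other. Then the (point, seat) pair of at least one of them in that run lies in this symmetric difference. Each such element accounts for at most $P-1$ pairs of points. The outputs are therefore at expected distance at most $(P+6\gamma(P-1))(s-1)$, and Lemma 8 applies. ∎

*Proof of Theorem 2.* If $p_j=1$, label each fairlet by the rank in $V_j$ of its unique point of color $j$. This scheme is deterministic and has sensitivity $1$. Theorem 7 gives stability $14P-12$. ∎

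*Proof of Theorem 1.* For $P=2$ the stability bound is $16$, so only optimality remains.

Let $\mathcal F$ be any fair clustering and let $F\in\mathcal F$. For $D\in\mathcal D$, let $m_{DF}$ be the smaller of the two color counts of $D\cap F$, and let $s_{DF}=|D\cap F|-2m_{DF}$ be its excess. Put $\mu=\sum_Dm_{DF}$ and $\sigma=|F|/2-\mu$. Since $F$ is fair, the red excesses sum to $\sigma$, and so do the blue excesses. Thus $s_{DF}\le\sigma$ and $\sum_Ds_{DF}=2\sigma$, which gives

$$\sum_D\big(|D\cap F|^2-2m_{DF}^2\big)=\sum_D\big(2m_{DF}^2+4m_{DF}s_{DF}+s_{DF}^2\big)\le2(\mu+\sigma)^2=\tfrac12|F|^2.$$

Also $\sum_Fm_{DF}\le|\operatorname{core}(D)|/2$. By (1),

$$\operatorname{dist}(\mathcal D,\mathcal F)\ge\tfrac12\sum_D|D|^2-2\sum_{D,F}m_{DF}^2\ge\tfrac12\sum_D\big(|D|^2-|\operatorname{core}(D)|^2\big).$$

Our output attains this bound. Each core $F$ contributes $\frac12|F|^2-|F|^2$ to (1). Each set $D\setminus\operatorname{core}(D)$ is monochromatic, so every pool fairlet meets two different input clusters and contributes $2-1-1=0$. ∎

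## B Stable Labels for Arbitrary Ratios

**Theorem 10.** *For every ratio, there is a randomized polynomial-time labeling scheme of sensitivity $O(P^2\log P)$.*

### B.1 Serial Assignment

We use the random-permutation algorithm of Berger et al. [2022], keeping track of its slack. Fix an ordered universe of *agents* and a universe of *items*. The seed gives each agent an independent uniformly random ranking of all items. For sets $X$ of agents and $Y$ of items with $|X|\le|Y|$, the agents of $X$ take turns in order, each taking its favorite remaining item of $Y$. Call the resulting injection $\mathrm{SA}(X,Y)$. Define

$$\Lambda(x,y)=\sum_{i=0}^{x-1}\frac1{y-i},$$

which is nondecreasing in $x$ and nonincreasing in $y$.

**Lemma 11.** *If $\Lambda(|X|,|Y|)$ and $\Lambda(|X'|,|Y'|)$ are both at most $\Lambda_0$, then*

$$\mathbb E|\mathrm{SA}(X,Y)\triangle\mathrm{SA}(X',Y')|\le(|X\triangle X'|+|Y\triangle Y'|)(1+2\Lambda_0).$$

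*Proof.* First compare an instance of sizes $(x,y)$ with an instance having one more item or one more agent. From the start in the first case, and after the new agent's turn in the second, one run has the same remaining items as the other plus one extra item.

Each subsequent turn preserves this relation. The agent chooses differently in the two runs only if the extra item is its favorite in the larger set. Its ranking is independent of the earlier turns. So if it has $i$ predecessors among the $x$ common agents, this happens with probability at most $1/(y-i)$. The expected symmetric difference is therefore at most $1+2\Lambda(x,y)$.

In general, transform each of the two instances into $(X\cap X',Y\cup Y')$ one element at a time. Deleting agents and adding items never increases $\Lambda$. ∎

In Appendix C we create slack by skipping agents.

**Lemma 12.** *Let the seed also mark each agent as skipped, independently with probability $\eta\in(0,1)$. Let $|W|\le|Y|$ and $|W'|\le|Y'|$, and let $X,X'$ be the unskipped agents of $W,W'$. Then*

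$$\mathbb E|\mathrm{SA}(X,Y)\triangle\mathrm{SA}(X',Y')|\le(|W\triangle W'|+|Y\triangle Y'|)\big(1+4\ln(1/\eta)\big).$$

*Proof.* Let $w=|W|$ and $Z=w-|X|\sim\operatorname{Bin}(w,\eta)$. With $H_i$ the harmonic numbers, $\Lambda(|X|,|Y|)\le H_w-H_Z$. For $w\ge1$,

$$\frac{d}{d\eta}\mathbb EH_Z=w\,\mathbb E\frac1{1+\operatorname{Bin}(w-1,\eta)}=\frac{1-(1-\eta)^w}{\eta}\le\frac1\eta.$$

Integrating from $\eta$ to $1$ gives $\mathbb E\Lambda(|X|,|Y|)\le\ln(1/\eta)$, which is trivial for $w=0$. The same holds for the primed instance.

Now condition on the marks and apply Lemma 11, taking $\Lambda_0$ to be the sum of the two values of $\Lambda$. Since $|X\triangle X'|\le|W\triangle W'|$, averaging over the marks proves the claim. ∎

### B.2 Details and Analysis of the Labeling

If $p_1=1$, use the scheme from the proof of Theorem 2. Otherwise, $p_2,\dots,p_k$ generate $\mathbb Z/p_1\mathbb Z$, so the Cayley digraph has a path from $0$ to $1$ of length less than $p_1$. Hence we can find nonnegative integers $c_j$ with

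$$u:=\sum_{j\ge2}c_jp_j=c_1p_1+1,\qquad u\le P^2.$$

Give each point of color $j$ its own $c_j$ *tokens*. For $S\subseteq V$, let $S^-$ be the set of tokens of its points of color $1$, and $S^+$ the set of tokens of its other points. If $S$ has profile $t\mathbf p$, then $|S^+|=tu$ and $|S^-|=t(u-1)$. Using the order of $V$, fix bijections

$$f:V^+\to V^-\sqcup[N],\qquad g_A:A^-\sqcup\{A\}\to A^+\quad\text{for every fairlet }A.$$

**Algorithm Label($K$).**

1. Let $U$ be the set of points not covered by $K$, and compute $\mathrm{SA}(U^-,U^+)$.
2. Let $g:V^-\sqcup K\to V^+$ be the union of this injection and the maps $g_A$ for $A\in K$.
3. For each $A\in K$, iterate $f\circ g$ from $A$ until reaching an element of $[N]$. Define $\varphi_K(A)$ to be that element.

*Proof of Theorem 10.* The map $f\circ g:V^-\sqcup K\to V^-\sqcup[N]$ is injective. Viewed as a digraph $\Gamma$, it has in-degrees and out-degrees at most one. Each $A\in K$ is a source, and only elements of $[N]$ are sinks. Thus Step 3 terminates, and distinct fairlets receive distinct labels. The digraph has $O(nP)$ vertices, so the running time is polynomial.

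The set $U$ has profile $w\mathbf p$, where $w=N-|K|$. Hence $\Lambda(|U^-|,|U^+|)=H_{wu}-H_w\le\ln u$. For another packing $K'$, the sets $U^-$ and $U^+$ change by at most $2u|K\triangle K'|$ tokens in total. Each $g_A$ consists of $u$ pairs. By Lemma 11,

$$\mathbb E|\Gamma\triangle\Gamma'|\le\big(u+2u(1+2\ln u)\big)|K\triangle K'|.$$

Finally, $\varphi_K$ consists of the pairs in $\operatorname{ends}(\Gamma)$ whose first entry is a fairlet. By Lemma 9, the sensitivity is at most $3u(3+4\ln u)$. ∎

Theorems 7 and 10 together give the following.

**Corollary 13.** *Every ratio admits a randomized polynomial-time repair $\Psi_0$ with stability $L_0=O(P^3\log P)$.*

**Remark 14.** Berger et al. [2022, Theorem 1 and the paragraph after Theorem 2] prove that there is a deterministic map assigning workers $1,\dots,|T|$ to each set $T\subseteq[t]$ of at most $w$ tasks, such that inserting or deleting a task changes $O(\log w\log(wt))$ assignments. Take $w=N$ and $t=n$, and let $T$ consist of the first points of the fairlets in $K$. Theorem 7 then gives a deterministic $O(P\log^2n)$-stable repair for every ratio.

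## C Constant Approximation with Stability

We construct a map TopUp and prove Theorem 3 for $\Psi_0\circ\mathrm{TopUp}$, where the two maps use independent seeds. Take $L_0\ge1$ and set

$$\eta=\frac1{40PL_0},\qquad\kappa=6+16\ln(1/\eta),\qquad M=\max\{e^{24},\,2(1+\kappa)\}=O(\log P).$$

### C.1 Details of the Algorithm

The seed contains independent uniform $\xi,\theta\in[0,1)$ and a uniformly random order on $V$. Put $\beta_h=M^{h-\xi}$. For a cluster $D$ with size $a_D$ and profile $\mathbf d$, define the following.

- Its *level* is the integer $h\ge0$ with $\beta_h\le a_D<\beta_{h+1}$. We put $\rho_D=\beta_h/a_D$.
- Its *name* is the pair consisting of its level and its earliest point in the random order, as in min-hashing [Broder, 1997].
- We put $\tau_D=a_D/P$ and $f_D=\tau_D-\lfloor\tau_D\rfloor$.
- For an integer $t\ge0$, we put
$$x_D(t)=\sum_j\min(d_j,tp_j),\qquad c_D(t)=\tfrac12\big(a_D^2+(tP)^2\big)-x_D(t)^2.$$

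A *vacancy* is a triple (name, color, index in $[n]$). The vacancies are the agents of Lemma 12, and the points are the items. The seed includes their rankings and skip marks, independently of everything else.

**Algorithm TopUp($\mathcal D$).**

1. *Choose targets.* Let $\Phi_h$ be the sum of $f_D$ over clusters of level at least $h$, and let
$$r_h=\lfloor\theta+\Phi_h\rfloor-\lfloor\theta+\Phi_{h+1}\rfloor.$$
Order the level-$h$ clusters with $f_D>0$ by increasing *key*
$$(1+4\rho_D)\big(c_D(\lceil\tau_D\rceil)-c_D(\lfloor\tau_D\rfloor)\big),$$
breaking ties by first points. The first $r_h$ of them get $t_D=\lceil\tau_D\rceil$. All other clusters get $t_D=\lfloor\tau_D\rfloor$.
2. *Fill the targets.* Initially all points are available. For each level $h$ in decreasing order:
   - Each level-$h$ cluster $D$ *keeps* its first $t_Dp_j$ available points of each color $j$, or all of them if there are fewer. If it is $e$ points short in color $j$, it opens the vacancies $(\text{name of }D,j,i)$ for $i\in[e]$.
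   - For each color, run serial assignment from the unskipped open vacancies of this level to the available points that were not just kept.
   - Let $G_D$ consist of the points that $D$ kept or *received* through its vacancies. These points become unavailable.
3. Output the nonempty sets $G_D$, with all remaining points as singletons.

The numbers $r_h$ are a systematic sample [Madow, 1949]. Each is the floor or ceiling of $\Phi_h-\Phi_{h+1}$, and has this difference as its mean over $\theta$. In particular, level $h$ has at least $r_h$ clusters with $f_D>0$.

Since $\Phi_0$ is an integer, $\sum_hr_h=\Phi_0$, and so $\sum_Dt_D=N$. A cluster uses at most $t_Dp_j$ points of color $j$. Hence, in each color, the open vacancies never outnumber the points on offer, and Step 2 is well defined. On a fair input no vacancy ever opens, so TopUp returns its input.

**Runtime Analysis.** There are $O(\log n)$ levels and polynomially many possible vacancies. The algorithm runs in polynomial time, counting operations on real numbers at unit cost.

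### C.2 Approximation Guarantee

Let $\delta_D=\min_{t\ge1}\|\mathbf d-t\mathbf p\|_1$, where $t$ ranges over integers. Every nonempty fair $F$ satisfies $|D\triangle F|\ge\delta_D$. By (1),

$$\mathrm{OPT}(\mathcal D)\ge\tfrac12\sum_Da_D\delta_D.\tag{2}$$

**Lemma 15.** *Let $\bar c_D=(1-f_D)c_D(\lfloor\tau_D\rfloor)+f_Dc_D(\lceil\tau_D\rceil)$. Then $\bar c_D\le\frac52a_D\delta_D$.*

*Proof.* Drop the subscript $D$. Let $T$ be $\lceil\tau\rceil$ with probability $f$ and $\lfloor\tau\rfloor$ otherwise. Put $b=TP$, so that $\mathbb Eb=a$ and $\bar c=\mathbb Ec(T)$. Let $e=\|\mathbf d-T\mathbf p\|_1=a+b-2x(T)$. Since $e\ge|a-b|$,

$$c(T)=\frac{e(a+b)}2+\frac{(a-b)^2-e^2}4\le\frac{e(a+b)}2.$$

Let $t^*$ attain $\delta$, and put $b^*=t^*P$ and $\sigma=|a-b^*|\le\delta$. Then $e\le\delta+|b-b^*|$, so

$$\bar c\le a\delta+\mathbb E\big[|b-b^*|(a+b)/2\big].$$

A direct computation gives

$$\mathbb E\big[(b-b^*)(a+b)/2\big]=a(a-b^*)+\tfrac12\operatorname{Var}b.$$

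If $b^*\ge a$, then $b\le b^*$ always, and we obtain $\bar c\le a\delta+a\sigma$.

If $b^*<a$, then $b\ge b^*$ always. Moreover $fP\le\sigma$ and $P\le b^*<a$, so $\operatorname{Var}b=f(1-f)P^2\le\sigma a$. We obtain $\bar c\le a\delta+\frac32a\sigma$. ∎

From now on, abbreviate $c_D=c_D(t_D)$ and $x_D=x_D(t_D)$.

**Lemma 16.** $\mathbb E\sum_D(1+4\rho_D)c_D\le\frac{35}6\,\mathrm{OPT}(\mathcal D)$.

*Proof.* Fix $\xi$ and a level, and consider its clusters with $f_D>0$. Let $y_D$ be the probability over $\theta$ that $D$ is rounded up. In key order, the vector $y$ consists of ones, then at most one fractional entry, then zeros. Its sum is $\sum f_D$. It therefore minimizes $\sum_D\text{key}(D)\,y_D$ among all vectors with entries in $[0,1]$ and this sum.

Comparing $y$ with $(f_D)$ and summing over levels gives

$$\mathbb E_\theta\sum_D(1+4\rho_D)c_D\le\sum_D(1+4\rho_D)\bar c_D.$$

The numbers $\bar c_D$ do not depend on $\xi$, and $\mathbb E\rho_D=\int_0^1M^{-y}\,dy\le1/\ln M\le1/24$. Lemma 15 and (2) now give the bound $\frac76\cdot5\,\mathrm{OPT}(\mathcal D)$. ∎

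Next we account for points taken by higher levels. Put $b_D=t_DP$ and $\nu_D=b_D-x_D$. Define $z_D\ge0$ by letting $x_D-z_D$ be the number of points that $D$ keeps. Then $D$ opens $\nu_D+z_D$ vacancies. Since $x_D\le\min(a_D,b_D)$ and $t_D\le a_D$,

$$c_D\ge a_Db_D-x_D^2\ge a_D\nu_D,\qquad c_D\ge\tfrac12(b_D^2-x_D^2)\ge\tfrac12b_D\nu_D,\qquad b_D\le Pa_D.\tag{3}$$

**Lemma 17.** *For every seed, $\sum_Da_Dz_D\le2\sum_D\rho_Dc_D$.*

*Proof.* Let $z_h$ and $\nu_h$ denote the sums of $z_D$ and $\nu_D$ over level $h$. The number $z_D$ is at most the number of points of $D$ received by clusters of higher level than $D$. Counting the points received above level $h$ gives

$$\sum_{i\ge h}z_i\le\sum_{i>h}(\nu_i+z_i),\qquad\text{that is,}\qquad z_h\le\sum_{i>h}\nu_i.$$

Since $M\ge2$,

$$\sum_Da_Dz_D\le\sum_h\beta_{h+1}\sum_{i>h}\nu_i\le2\sum_i\beta_i\nu_i=2\sum_D\rho_Da_D\nu_D.$$

The first inequality of (3) finishes the proof. ∎

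**Lemma 18.** *The repair $\Psi_0\circ\mathrm{TopUp}$ is $6$-close.*

*Proof.* Let $\mathcal G=\mathrm{TopUp}(\mathcal D)$. Since $\sum_Dt_D=N$, the number of points of each color left available equals the number of skipped open vacancies of that color. For the analysis, fill those vacancies with those points in order. This gives a fair clustering $\mathcal F$.

The points kept by $D$ stay together in $\mathcal F$. Hence (1) gives

$$\operatorname{dist}(\mathcal D,\mathcal F)\le\sum_D\Big(\tfrac12(a_D^2+b_D^2)-(x_D-z_D)^2\Big)\le\sum_D(c_D+2a_Dz_D).$$

Filling a skipped vacancy of $D$ creates at most $b_D$ pairs. The skip marks of a level are independent of the targets and of which vacancies open at that level. Using (3),

$$\mathbb E\operatorname{dist}(\mathcal F,\mathcal G)\le\eta\,\mathbb E\sum_Db_D(\nu_D+z_D)\le\eta P\,\mathbb E\sum_D(c_D+a_Dz_D).$$

Now $\Psi_0(\mathcal F)=\mathcal F$, and the seed of $\Psi_0$ is independent of $(\mathcal F,\mathcal G)$. Since $L_0\eta P=1/40$,

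$$\begin{aligned}\mathbb E\operatorname{dist}(\mathcal D,\Psi_0(\mathcal G))&\le\mathbb E\operatorname{dist}(\mathcal D,\mathcal F)+L_0\,\mathbb E\operatorname{dist}(\mathcal F,\mathcal G)\\&\le\tfrac{41}{40}\,\mathbb E\sum_D(c_D+2a_Dz_D)\\&\le\tfrac{41}{40}\,\mathbb E\sum_D(1+4\rho_D)c_D&&\text{(Lemma 17)}\\&\le\tfrac{41}{40}\cdot\tfrac{35}6\,\mathrm{OPT}(\mathcal D)\le6\,\mathrm{OPT}(\mathcal D)&&\text{(Lemma 16).}\end{aligned}$$

∎

### C.3 Stability Guarantee

**Lemma 19.** *TopUp is $68P^2M^2$-stable.*

*Proof.* Let $\mathcal D'$ arise from $\mathcal D$ by detaching $v$ from a cluster $D_0$ of size $s$. Call $D_0$, $D_0\setminus\{v\}$ and $\{v\}$ *special*, and the other clusters *ordinary*. Fix $\xi$, $\theta$ and the random order, and let $h_0$ be the level of $D_0$. The two runs coincide above level $h_0$.

Index clusters, targets and output sets by their names $\alpha$. An unused name has empty sets and target $0$. For each level $h$, sum over the names of that level to define

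$$I_h=\sum_\alpha\big(|D_\alpha\triangle D'_\alpha|+P|t_\alpha-t'_\alpha|\big),\qquad O_h=\sum_\alpha|G_\alpha\triangle G'_\alpha|.$$

**Change in the targets.** We have $\Phi_h-\Phi_h'\in(-2,1)$ for all $h$, so $|r_h-r'_h|\le3$. Ordinary clusters have the same names and relative key order in both runs. Those rounded up at level $h$ form a prefix of this order, and the two prefix lengths differ by at most $3+2$. Ordinary clusters thus contribute at most $5P$ to $I_h$.

Let $\mathcal E$ be the event that $D_0$ and $D_0\setminus\{v\}$ have different names. If $\mathcal E$ fails, their targets differ by at most $2$, and the special clusters contribute at most $(1+2P)+(1+P)$. If $\mathcal E$ holds, each special cluster $S$ contributes at most $|S|+Pt_S\le2|S|+P$, for a total of $4s+3P$. Hence, for every $h$,

$$I_h\le J:=9P+4s\cdot\mathbf 1_{\mathcal E}.$$

The event $\mathcal E$ requires that $v$ is earliest in $D_0$ or that the level changes. Its probability is at most $1/s+\log_M\frac s{s-1}\le4/s$. Therefore $\mathbb EJ\le9P+16\le17P$.

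**Change within one level.** Condition also on the rankings and skip marks of all levels above $h$. Let $\Delta_h$ be the size of the symmetric difference of the available sets when level $h$ begins. Then $\Delta_h\le\sum_{i>h}O_i$.

Adding a point to the available part of a cluster, or removing one, changes its kept set by at most two points and its open vacancies by at most one. Changing a quota $t_\alpha p_j$ by one changes each of these by at most one. Summing over names and colors at level $h$:

- the kept sets differ by at most $2(I_h+\Delta_h)$ points;
- the open vacancies differ by at most $I_h+\Delta_h$;
- the sets of points on offer differ by at most $3(I_h+\Delta_h)$.

Names include the level, so the rankings and marks of level $h$ are independent of our conditioning. Applying Lemma 12 to each color, the conditional expectation of $O_h$ is at most

$$\big(2+4(1+4\ln(1/\eta))\big)(I_h+\Delta_h)=\kappa(I_h+\Delta_h).$$

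**Summing over the levels.** Take expectations over all rankings and marks, and put $S_h=J+\sum_{i\ge h}\mathbb EO_i$. Then $S_{h_0+1}=J$ and $S_h\le(1+\kappa)S_{h+1}\le\frac M2S_{h+1}$. Hence

$$\mathbb EO_{h_0-i}\le J(M/2)^{i+1}.$$

A pair that is together in only one output contains a point of $G_\alpha\triangle G'_\alpha$, where $\alpha$ names its cluster in that output. By (3), output clusters of level $h$ have size at most $P\beta_{h+1}$. The expected distance between the outputs is therefore at most

$$\sum_{i\ge0}J(M/2)^{i+1}\cdot P\beta_{h_0}M^{1-i}=JPM^2\beta_{h_0}\le JPM^2s.$$

Averaging over the rest of the seed gives at most $17P^2M^2s\le34P^2M^2(s-1)$. Lemma 8 completes the proof. ∎

*Proof of Theorem 3.* Both TopUp and $\Psi_0$ fix fair clusterings, and all outputs of $\Psi_0$ are fair. Their composition is thus a repair, and it is $6$-close by Lemma 18. The seeds are independent, so the stability constants multiply, giving $68P^2M^2L_0=O(P^5\log^3P)$. ∎

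## D Stable Fair Consensus Clustering

*Proof of Corollary 5.* We use a randomized form of the reduction of Chakraborty et al. [2025]. Let $\Psi$ be an $\alpha$-close, $L$-stable repair. Add an independent uniform index $I\in[m]$ to its seed, and output $\Psi(\mathcal D_I)$. The stability bound follows by averaging over $I$.

Fix $\ell\ge1$. Let $\operatorname{obj}$ be the $\ell$-mean objective and let $\mathcal F^*$ be a fair minimizer. By the triangle and Minkowski inequalities,

$$\operatorname{obj}(\Psi(\mathcal D_i))\le\operatorname{obj}(\mathcal F^*)+m^{1/\ell}\operatorname{dist}(\mathcal F^*,\Psi(\mathcal D_i)).$$

The last distance has expectation at most $(1+\alpha)\operatorname{dist}(\mathcal D_i,\mathcal F^*)$. By the power mean inequality,

$$m^{1/\ell}\cdot\frac1m\sum_i\operatorname{dist}(\mathcal D_i,\mathcal F^*)\le\operatorname{obj}(\mathcal F^*).$$

The expected approximation factor is thus $2+\alpha$. Apply Theorems 3 and 1. ∎

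## E Lower Bounds on Stability

### E.1 Exact Repair for Unequal Groups

*Proof of Theorem 4(1).* Let the blue-to-red ratio be $p:q$ with $p>q$, and write $N=2m+1$. Let $\mathcal D$ consist of blue clusters $B_1,B_2$ of sizes $(m+1)p$ and $mp$, and red clusters $R_1,R_2$ of sizes $(m+1)q$ and $mq$. We claim that its only closest fair clustering is $\{B_1\cup R_1,B_2\cup R_2\}$.

By (1), a closest fair clustering maximizes $\sum_Fg(F)$, where $g(F)=\sum_D|D\cap F|^2-\frac12|F|^2$. For a fair $F$ of size $tP$, put $u_F=\sum_i|F\cap B_i|^2/p^2\le t^2$. Since $P^2/2>q^2$,

$$g(F)\le p^2u_F-(P^2/2-q^2)t^2\le\tfrac12(p-q)^2u_F.$$

Equality holds throughout exactly when $F$ meets only one red and one blue input cluster. Also $\sum_Fu_F\le(m+1)^2+m^2$, with equality exactly when neither $B_i$ is split. The claimed clustering is the only one that satisfies all these equalities.

Obtain $\mathcal D'$ by moving $q$ points from $R_1$ to $R_2$, so that $\operatorname{dist}(\mathcal D,\mathcal D')=2mq^2$. The red clusters have exchanged sizes, so by the claim they exchange partners in the unique optimum. Each of the $2mq$ unmoved red points changes its relation to all $Np$ blue points. A $1$-close repair returns these optima almost surely. Hence $L\ge2mq\cdot Np/(2mq^2)\ge N$. ∎

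### E.2 Deterministic Repairs

*Proof of Theorem 4(2).* Start from $\{V\}$ and move the points of one fairlet, one at a time, into a second cluster. Each step changes at most $n-1$ pairs. The first and last clusterings are fair and distinct, so some step changes the output from $\{V\}$ to another fair clustering. That clustering has a cluster of size between $P$ and $n-P$, so it is at distance at least $P(n-P)$ from $\{V\}$. Thus $L\ge P(n-P)/n=(1-1/N)P$. ∎

### E.3 Local Repairs

*Proof of Theorem 4(3).* Fix $m$ and a set $Z$ of $m$ blue points. For a set $S$ of $m$ red points, consider inputs in which the points of $S\cup Z$ are singletons and all other points lie in red–blue pairs. By locality, the output on $S\cup Z$ depends only on $S$. Define the *pattern* of $S$ to be this output with each red point replaced by its rank in $S$.

The number of patterns depends only on $m$. By Ramsey's theorem, for large $N$ there are red points $x_1<\dots<x_{m+1}$ such that $S=\{x_1,\dots,x_m\}$ and $S'=\{x_2,\dots,x_{m+1}\}$ have the same pattern. Choose inputs for $S$ and $S'$ that differ only in whether one blue point outside $Z$ is paired with $x_{m+1}$ or with $x_1$. They are at distance $2$.

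For $z\in Z$, let $x_i$ be the first red point in the cluster of $z$ in the first output. In the second output, the first red point in its cluster is $x_{i+1}$, so the pair $\{z,x_i\}$ is separated. The outputs therefore differ on at least $m$ pairs, and $L\ge m/2$. Since $m$ was arbitrary, the claim follows. ∎
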